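# Near-Optimal One-Round Communication for Distributed Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-median and $k$-means with $t$ outliers when points in $d$ dimensions are spread at random over $s$ sites, each of which sends one message to a coordinator. Chen, Sadeqi Azer and Zhang obtained a constant-factor approximation with $\tilde O((sk+t)d)$ bits of communication. We reduce this to $\tilde O(sk+(s+k+t)d)$ bits, with the same approximation guarantee, the same running time at the sites, and no additional outliers. We prove that this bound is optimal up to logarithmic factors, for every finite approximation ratio. An augmented version of the algorithm loses only a factor $1+\epsilon$ against centralized clustering, and meets the same communication bound for every fixed $\epsilon>0$.

## 1 Introduction

A large dataset is often clustered by dealing its points out to many machines and asking each machine for a short description of its share. Real data contain noise, so a few points may be left unclustered. The usual description lists at least $k$ representative points per machine. Most of these are redundant, because different machines see the same clusters. A machine cannot tell which ones are redundant, however: a point that is isolated in its share may be an outlier, may belong to a cluster that every machine sees, or may belong to one that almost no machine sees. This paper shows that the redundancy can nevertheless be removed without interaction.

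**Definition 1 ($(k,t)$-median/means).** Let $z=1$ for median and $z=2$ for means, and write $\phi(X,C)=\sum_{x\in X}\mathrm{dist}(x,C)^z$. Given a multiset $X\subseteq\mathbb R^d$, choose at most $k$ centers $C\subseteq\mathbb R^d$ and at most $t$ outliers $O\subseteq X$ to minimize $\phi(X\setminus O,C)$. The minimum is denoted by $\mathsf{OPT}$.

**Computation Model.** There are $s\ge2$ numbered sites and a coordinator. The input $X$ is arbitrary, and each of its points goes independently to a uniformly random site. Every site sends one message, and the coordinator then outputs the solution. The parties know $s,k,t$ and an upper bound $n\ge\max\{s,k,t\}$ on $|X|$.

In order to count bits, we take the input from a grid $\Lambda=\{0,\dots,\Delta\}^d$ with $d,\Delta\le n^{O(1)}$. A *word* is $O(\log n)$ bits. A *unit* is $d$ words, which is enough for one point. Each site shares its own random string with the coordinator; Section 4 explains how to remove this assumption. The notation $\tilde O$ hides powers of $\log n$.

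**Our Contributions.** Suppose the coordinator has a centralized $\gamma$-approximation algorithm. The main theorem of Chen, Sadeqi Azer and Zhang [CAZ18] gives an $O(\gamma)$-approximation with $O(sk\log n+t)$ units, assuming $t=\Omega(s\log n)$. We prove the following.

1. An $O(\gamma)$-approximation needs only $O(t+(s+k\log s)\log n)$ units and $O(sk\log n)$ words, with the same running time at the sites. Under the assumption of [CAZ18], this never exceeds their bound.
2. A $(1+\epsilon)\gamma$-approximation needs only $\tilde O(s+\epsilon^{-6}(k+t))$ units and $O(sk\log n)$ words.
3. Every one-round algorithm with a finite approximation ratio sends $\Omega(sk+(s+k+t)d\log(\Delta+1))$ bits, provided $n$ and the grid are not too small.

The one-round communication complexity is thus $\tilde\Theta(sk+(s+k+t)d)$ bits. For example, when $s=k=t=d$, the cost drops from $\tilde O(s^3)$ to $\tilde\Theta(s^2)$.

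Our algorithms use Euclidean coordinates, whereas that of [CAZ18] also works in general metrics. They add a polynomial-time decoding step at the coordinator. We do not claim that the dependence on $\epsilon$ is optimal, and we report no experiments.

**Related Work.** Guha, Li and Zhang [GLZ17] gave two-round algorithms for adversarial partitions that send $\tilde O(sk+t)$ points. The term $t$ can be avoided if $(1+\epsilon)t$ outliers are allowed [GL18, GR22], but those algorithms still send $k$ or more points per site. Lower bounds of $\Omega(sk)$ and $\Omega(sk+t)$ bits are known for adversarial partitions [CSWZ16, ABB+19].

Coresets for clustering with outliers were developed in [HJLW23, JL25, HJLW25], and their optimal size is now known up to logarithmic factors [HLW26]. Sending one per site gives a one-round $(1+\epsilon)\gamma$-approximation. A coreset needs $k$ points in the worst case, so this approach also pays $skd$. Projecting the data to low dimension beforehand does not solve the problem, since the coordinator must output centers in $\mathbb R^d$.

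The closest result on avoiding the product $skd$ is due to Cohen-Addad, Wang, Woodruff and Zhou [CWWZ26]. They obtain a coreset with $\tilde O(sk+dk\cdot\mathrm{poly}(1/\epsilon))$ bits for adversarial partitions. Their protocol is interactive and does not treat outliers. We know of no earlier one-round algorithm that avoids $skd$, even for $t=0$.

We borrow several techniques.

- Decoding with information that only the receiver has goes back to Wyner and Ziv [WZ76], and is used for distributed mean estimation in [MJST20].
- Recovering specified coordinates from a linear sketch is the set query problem [P11].
- Our local summaries combine successive sampling [MP02, CAZ18] with adaptive sampling [ADK09].
- The augmentation uses CountSketch [CCF02] and ring sampling [C09], which was applied to outliers in [HJLW23].
- The lower bound uses information arguments in the style of [BJKS04].

The new step is to decode the sites one after another from sketches of harmonically decreasing size, and to show that the errors do not accumulate.

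## 2 Preliminaries

Table 1 collects the notation. Copies of a point in a multiset count as different elements.

| Symbol | Meaning |
|---|---|
| $L$, $\kappa$ | $L=\lceil6\ln n\rceil$ and $\kappa=\max\{k,L\}$ |
| $\mathrm{tail}_h(v)$ | sum of a nonnegative vector $v$ without its $\lfloor h\rfloor$ largest entries |
| $\mathrm{cost}_h(A,C)$ | $\mathrm{tail}_h$ of the vector $(\mathrm{dist}(x,C)^z)_{x\in A}$ |
| $\mathsf{OPT}_h(A)$ | minimum of $\mathrm{cost}_h(A,C)$ over sets of at most $k$ centers |
| $u$ | $\mathsf{OPT}/s$ |
| $[y]$ | a point of $\Lambda$ nearest to $y$ |
| $\lceil y\rceil_2$ | least element of $\{0,1,2,4,8,\dots\}$ that is at least $y$ |

*Table 1: Notation.*

We often use the inequality $(y_1+\dots+y_j)^z\le j(y_1^z+\dots+y_j^z)$ for nonnegative numbers. We also use $\|[y]-x\|\le2\|y-x\|$ for $x\in\Lambda$.

The analysis relies on $O(n^3)$ events, each failing with probability $O(e^{-L})$. We write "w.h.p." for these events and their consequences. They all hold together with probability $1-O(n^{-3})$, and we assume that $n$ exceeds a suitable constant.

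The first two lemmas are known. A *sign matrix* has independent uniform $\pm1$ entries. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 1 ([RV13, Theorem 2.1]; [V18, Theorem 4.6.1]).** *Let $G$ be an $m\times q$ sign matrix. Each of the following holds with probability at least $1-2e^{-L}$.*

*(a) For fixed matrices $M$ and $E$, $\big|\|MGE\|_F-\|M\|_F\|E\|_F\big|\le O(\sqrt L)\,\|M\|\,\|E\|_F$.*

*(b) The smallest singular value of $G$ is at least $\sqrt m-O(\sqrt q+\sqrt L)$.*

Part (a) is the cited theorem applied to $E^{\top}\otimes M$. A *fingerprint map* $\Pi$ is a $\Theta(L)\times d$ sign matrix divided by the square root of its number of rows. By (a), any fixed $y$ satisfies w.h.p.
$$\tfrac12\|y\|\le\|\Pi y\|\le\tfrac32\|y\|.\tag{1}$$

**Lemma 2 ([NN19]).** *For any set $X$ of at most $n$ points in $\mathbb R^d$ and any $\epsilon\in(0,1)$, there is a map $g:\mathbb R^d\to\mathbb R^{O(\epsilon^{-2}\log n)}$ with $\|x-y\|\le\|g(x)-g(y)\|\le(1+\epsilon)\|x-y\|$ for all $x\in X$ and $y\in\mathbb R^d$.*

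The next lemma says that a random subset carries only its proportional share of a cost, once a few entries are dropped.

**Lemma 3.** *Let $v$ be a nonnegative vector, and let $U$ contain each index independently with probability at most $p$. Then w.h.p. $\mathrm{tail}_{3(ph+L)}(v_U)\le3p\cdot\mathrm{tail}_h(v)$.*

*Proof.* A sum $Z$ of independent $[0,1]$ variables with mean at most $\mu$ has $\mathbf E e^Z\le e^{2\mu}$. Hence $\Pr[Z\ge2\mu+L]\le e^{-L}$.

Put $V=\mathrm{tail}_h(v)$. Mark the $\lfloor h\rfloor$ largest entries and all others exceeding $pV/L$. At most $h+L/p$ entries are marked, so w.h.p. $U$ contains at most $3(ph+L)$ of them. If $V=0$ we are done. Otherwise, apply the same inequality with $\mu=L$ to the unmarked entries divided by $pV/L$. Their sum over $U$ is w.h.p. at most $3pV$. ∎

Finally, we need a local summary. The construction combines [MP02, CAZ18] and [ADK09]. We include a proof because we need this exact form.

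**Lemma 4.** *Given a multiset $A$ of at most $n$ points and an integer $\tau\ge L$, one can compute in time $O(\kappa d|A|)$ a map $\sigma:A\to A$ with $O(k+\tau)$ values such that w.h.p.*
$$\sum_{x\in A}\|x-\sigma(x)\|^z=O(\mathsf{OPT}_\tau(A)),\qquad\max_{x\in A}\|x-\sigma(x)\|^z=O(\mathsf{OPT}_\tau(A)/k).$$

*Proof.* While $N>16\tau$ points remain, sample $12\kappa$ of them uniformly with replacement. Map the $\lceil N/2\rceil$ points closest to the sample to their nearest sampled points, and remove them.

Fix optimal centers for $A$, and let $v_1\ge v_2\ge\cdots$ be the costs of all points of $A$ under these centers. At least $3N/4$ of the remaining points have cost at most $v_{\lceil N/4\rceil}$. Split them into $k$ groups by nearest center. The probability that the sample misses some union of groups of total size at least $N/4$ is at most $2^k(3/4)^{12\kappa}\le e^{-2L}$. If it misses none, the groups that it hits contain at least $N/2$ points. The round then costs at most
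$$4Nv_{\lceil N/4\rceil}=O\Big(\sum_{N/8<l\le N/4}v_l\Big).$$
The index ranges of different rounds are disjoint and lie above $\tau$. So all rounds together cost $O(\mathsf{OPT}_\tau(A))$.

Let $S$ be the weighted image of the removed points. Its optimal cost $V$ with $k+\tau$ centers and no outliers is $O(\mathsf{OPT}_\tau(A))$, as we may use the optimal centers and outliers of $A$ as centers. Starting from one point of $S$, repeatedly choose a further point with probability proportional to its current weighted cost. Stop early if the cost reaches zero.

Consider an optimal cluster of $S$ with center $c$, weight $w$ and cost $V_c$. Put $r=(2V_c/w)^{1/z}$, and let $\delta$ be the distance from $c$ to the chosen points. Call the cluster *settled* if $\delta\le2r$; it then costs at most $18V_c$. An unsettled cluster costs at most $3w\delta^z$. At least half of its weight lies within distance $r$ of $c$, and this part costs at least $w\delta^z/8$.

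Thus, while the total cost exceeds $36V$, each draw settles a new cluster with probability at least $1/48$. By a Chernoff bound, $O(k+\tau)$ draws w.h.p. bring the cost to at most $36V$. Map each point of $S$ to its nearest chosen point.

Let $\sigma$ be the composition of the two maps, with the at most $16\tau$ leftover points mapped to themselves. Then remap the $k$ points of largest displacement to themselves, which gives the second bound. The rounds take time $O(\kappa d|A|)$. The draws take time $O((k+\tau)d|S|)=O(\kappa d|A|)$, since $|S|\le|A|$ and $\tau|S|=O(\kappa|A|)$. ∎

## 3 The Summary Construction

In this section the coordinator builds a weighted summary of all of $X$, although most local representatives are never sent to it. Section 4 uses the summary for clustering.

### 3.1 The Algorithm

Suppose the coordinator has decoded the first $i/2$ sites. We expect only about $k/i+t/s$ representatives of site $i$ to be far from everything decoded so far. Short fingerprints tell the coordinator which representatives these are, and supply a prediction for each of the others. The site also sends a few random linear combinations of all its representatives. The coordinator subtracts its predictions from these combinations and solves for the new points by least squares.

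Let $\lambda$ and $c_0$ be sufficiently large integer constants, and set
$$\tau=\lceil3(t/s+L)\rceil,\qquad r_i=\lceil\lambda(\tau+kL/i)\rceil,\qquad m_i=c_0r_i.$$

**Algorithm 1: Encode** (run at site $i$ on its share $A_i$)

1. Compute $\sigma$ by Lemma 4. Let $a_1,\dots,a_K$ be its values, and send the weights $w_j=|\sigma^{-1}(a_j)|$.
2. If $k\le\tau$, or $i\le2L$, or $K\le m_i$, send $a_1,\dots,a_K$ and stop. Such a site is called *plain*.
3. Otherwise put $\omega_j=\lceil w_j^{1/z}\rceil$, and let $Y$ be the $K\times d$ matrix with rows $\omega_ja_j$. Draw a fingerprint map $\Pi$ and an $m_i\times K$ sign matrix $G$. Send $\Pi a_1,\dots,\Pi a_K$ and $GY$.

Let the *dictionary* $D_\nu$ consist of the origin and the points decoded from sites $1,\dots,\nu$.

**Algorithm 2: Decode** (run at the coordinator for $i=1,\dots,s$ in order)

1. If site $i$ is plain, set $\hat a_j=a_j$ for all $j$ and go to Step 6.
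2. For each $j$, choose $p_j\in D_{\lfloor i/2\rfloor}$ minimizing $\|\Pi a_j-\Pi p_j\|$. Put $f_j=\omega_j\|\Pi a_j-\Pi p_j\|$.
3. Let $T$ be the set of $2r_i$ indices with largest $f_j$, and let $G_T$ consist of the corresponding columns of $G$.
4. Let $E$ denote the unknown matrix with rows $E_j=\omega_j(a_j-p_j)$. Compute $GE$ from $GY$ by linearity. Put $\hat E=G_T^{+}GE$, where $G_T^+$ is the pseudoinverse.
5. Set $\hat a_j=[p_j+\hat E_j/\omega_j]$ for $j\in T$, and $\hat a_j=p_j$ for $j\notin T$.
6. Add the weighted points $(\hat a_j,w_j)$ to the summary $Q$.

### 3.2 The Analysis

We measure a summary by how far it moves the input, as in [CAZ18].

**Definition 2 (Information loss).** If $\sigma(x)=a_j$ at the site holding $x$, write $\hat x=\hat a_j$. Thus $Q$ represents the multiset $\hat X=(\hat x)_{x\in X}$. Define $\mathrm{loss}(Q)=\sum_{x\in X}\|x-\hat x\|^z$.

**Theorem 1.** *With probability $1-O(n^{-3})$, every site satisfies*
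$$\sum_{x\in A_i}\|x-\hat x\|^z=O(\mathsf{OPT}/s),$$
*and hence $\mathrm{loss}(Q)=O(\mathsf{OPT})$. The summary has $O(sk+t+s\log n)$ points. The messages total $O(t+(s+k\log s)\log n)$ units and $O(sk\log n)$ words. Site $i$ runs in time $O(\kappa d|A_i|)$, and decoding takes time polynomial in $s,k,t,d$ and $\log n$.*

Lemma 3 gives $\mathsf{OPT}_\tau(A_i)\le3u$ w.h.p. By Lemma 4, every site therefore satisfies
$$\sum_{x\in A_i}\|x-\sigma(x)\|^z=O(u),\qquad\max_{x\in A_i}\|x-\sigma(x)\|^z=O(u/k).\tag{2}$$
This proves the loss bound when all sites are plain. From now on we assume $k>\tau\ge L$ and $s>2L$.

Decoded points are used to predict later ones, so errors could grow from one site to the next. The following invariant prevents this.

**Definition 3 (Accurate site).** Site $i$ is *accurate* if $w_j\|a_j-\hat a_j\|^z\le iu/k$ for every $j$.

Later sites are allowed larger errors. This is affordable because a cluster that first appears at a late site tends to be small (Lemma 5). We then show that accurate sites give a good dictionary (Lemma 6), and that a good dictionary makes the next site accurate (Lemma 7). No constant hidden in these three lemmas depends on $\lambda$.

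Fix an optimal solution for $X$, independently of the partition. For each nonempty cluster with center $c$, let $n_c$ be its size and $V_c$ its cost. Its *core* consists of its points with $\|x-c\|^z\le2V_c/n_c$, and has at least $n_c/2$ points. Let $i_c$ be the first site holding a point of the core. The cluster is *large* if $n_c\ge16s$, and *small* otherwise.

**Lemma 5 (first appearances).** *W.h.p. $\sum_cn_c(i_c-1)\le8sk$, and every large cluster has at least $Ln_c/(4s)$ core points at the first $L$ sites.*

*Proof.* For integers $0\le a\le s$ we have $\Pr[i_c>a]\le(1-a/s)^{n_c/2}$. So the independent variables $Z_c=n_c(i_c-1)/(2s)$ satisfy $\Pr[Z_c\ge y]\le e^{-y}$, which gives $\mathbf Ee^{Z_c/2}\le2$. By Markov's inequality,
$$\Pr\Big[\sum_cZ_c\ge2(k+L)\Big]\le2^ke^{-k-L}\le e^{-L}.$$
Since $L\le k$, the first claim follows.

The number of core points of a large cluster at the first $L$ sites has mean $\mu\ge Ln_c/(2s)\ge8L$. It is below $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-L}$. ∎

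**Lemma 6 (dictionary).** *Assume (2) and the conclusions of Lemma 5. If $\nu\ge L$ and sites $1,\dots,\nu$ are accurate, then*
$$\mathrm{cost}_{t+8sk/\nu}(X,D_\nu)=O(\mathsf{OPT}).\tag{3}$$

*Proof.* Discard the optimal outliers and all clusters with $i_c>\nu$. By Lemma 5, these clusters contain at most $8sk/\nu$ points. Each remaining cluster costs at most $2V_c+2n_c\,\mathrm{dist}(c,D_\nu)^z$. It therefore suffices to bound the sum of $n_c\,\mathrm{dist}(c,D_\nu)^z$ over the remaining clusters.

First let $c$ be large. The first $L$ sites are plain, so each core point $x$ at these sites gives
$$\mathrm{dist}(c,D_\nu)^z\le4V_c/n_c+2\|x-\sigma(x)\|^z.$$
Average over these points, multiply by $n_c$, and sum over the large clusters. By Lemma 5 and (2), the result is at most $4\,\mathsf{OPT}+(8s/L)\cdot L\cdot O(u)=O(\mathsf{OPT})$.

Now let $c$ be small, and take a core point $x$ at site $i_c\le\nu$. Going from $c$ through $x$ and $\sigma(x)$ to $\hat x\in D_\nu$, we obtain from (2) and accuracy that
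$$\mathrm{dist}(c,D_\nu)^z\le3\big(2V_c/n_c+O(u/k)+i_cu/k\big).$$
Over the small clusters, $\sum n_c\le16sk$ and $\sum n_ci_c\le24sk$. Their total contribution is thus $O(\mathsf{OPT})$ as well. ∎

**Lemma 7 (decoding).** *Let $\lambda$ be sufficiently large and $i>2L$. The following holds w.h.p. If (2) holds, and (3) holds for $\nu=\lfloor i/2\rfloor$, then site $i$ is accurate and $\sum_jw_j\|a_j-\hat a_j\|^z=O(u)$.*

*Proof.* Write $r=r_i$, $m=m_i$ and $D=D_\nu$. We expose the randomness in three steps.

*The share.* Condition on the shares and coins of sites $1,\dots,\nu$, which determine $D$. Every other point lies in $A_i$ independently with probability $1/(s-\nu)\le2/s$. Since $\nu\ge i/3$, for $\lambda\ge144$ we have
$$3\big(\tfrac2s(t+8sk/\nu)+L\big)\le2\tau+144k/i\le r.$$
Lemma 3 and (3) now give $\mathrm{cost}_r(A_i,D)=O(u)$ w.h.p.

*The fingerprints.* Fix $A_i$ and $\sigma$. If the site is plain there is nothing to prove. Otherwise, w.h.p. (1) holds for all vectors $a_j-p$ with $p\in D$. Therefore
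$$\|E_j\|\le2f_j,\qquad f_j\le\tfrac32\,\omega_j\,\mathrm{dist}(a_j,D).$$
We also have $w_j\le\omega_j^z\le4w_j$ and
$$w_j\,\mathrm{dist}(a_j,D)^z\le2\sum_{x\in\sigma^{-1}(a_j)}\big(\|x-a_j\|^z+\mathrm{dist}(x,D)^z\big).$$
At most $r$ of the sets $\sigma^{-1}(a_j)$ contain one of the $r$ points farthest from $D$. Summing over the other sets gives $\mathrm{tail}_r\big((f_j^z)_j\big)=O(u)$.

An entry $f_j$ with $j\notin T$ is no larger than any of the entries of ranks $r+1,\dots,2r$. Writing $\eta=(u/r)^{1/z}$, we conclude that
$$\sum_{j\notin T}\|E_j\|^z=O(u),\qquad\max_{j\notin T}\|E_j\|=O(\eta),\qquad\|E_{\bar T}\|_F=O(\sqrt r\,\eta).\tag{4}$$
Here $E_{\bar T}$ consists of the rows outside $T$, and the third bound follows from the first two.

*The linear combinations.* Both $T$ and $E$ are independent of $G$. Since $r\ge L$ and $c_0$ is large, Lemma 1(b) shows that w.h.p. $G_T$ has full column rank and $\|G_T^+\|\le2/\sqrt m$. The error of the least-squares step is then
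$$F=\hat E-E_T=G_T^+G_{\bar T}E_{\bar T}.$$
Condition on $G_T$. Apply Lemma 1(a) to $G_{\bar T}$, first with $M=G_T^+$, for which $\|M\|_F=O(1)$, and then with $M$ equal to each row of $G_T^+$. By (4), w.h.p.
$$\|F\|_F=O(\sqrt r\,\eta),\qquad\max_{j\in T}\|F_j\|=O(\sqrt L\,\eta).$$
In particular, $\sum_{j\in T}\|F_j\|^z\le(2r)^{1-z/2}\|F\|_F^z=O(u)$.

The quantity $w_j\|a_j-\hat a_j\|^z$ is at most $\|E_j\|^z$ for $j\notin T$, and at most $2^z\|F_j\|^z$ for $j\in T$. These quantities therefore sum to $O(u)$. Each of them is $O(Lu/r)=O(1/\lambda)\cdot iu/k$, so the site is accurate once $\lambda$ is large enough. ∎

The first $2L$ sites are plain and hence accurate. By induction on $i$, Lemmas 6 and 7 apply to all later sites. Combining Lemma 7 with (2) proves the loss bound of Theorem 1.

**The communication and the running time.** Each site has $K=O(k+\tau)$ representatives, which gives the size of $Q$. If $k\le\tau$, the sites send $O(s\tau)=O(t+sL)$ units in total.

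Otherwise $K=O(k)$. The first $2L$ sites send $O(kL)$ units. Every later site sends at most $m_i$ units and $O(kL)$ words, and
$$\sum_im_i=O(t+sL+kL\log s).$$
Fingerprints are sent without the normalizing factor, so every transmitted number is an integer of magnitude $n^{O(1)}$.

A site that is not plain has $m_i<K=O(k)$ and $K\le|A_i|$. Its two matrix products thus take time $O((m_i+L)Kd)=O(\kappa d|A_i|)$. Decoding consists of nearest-neighbor searches and one integer least-squares problem per site. This completes the proof of Theorem 1. ∎

### 3.3 An Augmentation

To lose only a factor $1+\epsilon$, the coordinator would like to sample input points according to a rule that depends on $Q$. It cannot send the rule to the sites. Instead, the sites send sketches from which the sample can be recovered afterwards.

**Theorem 2.** *Let $1/n\le\epsilon<1$. In the same round, the sites can send another $O(s\log^3n+\epsilon^{-6}(k+t)\log^5n)$ units and $O(sk\log n)$ words, from which the coordinator computes a multiset $\tilde X=(\tilde x)_{x\in X}$ of grid points in polynomial time. With probability $1-O(n^{-3})$, it has $O(\epsilon^{-4}(k+t)\log^2n)$ distinct points, and every nonempty $C\subseteq[0,\Delta]^d$ with $|C|\le k$ satisfies the following.*

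*(a) $\mathrm{cost}_t(\tilde X,C)=(1\pm O(\epsilon))\,\mathrm{cost}_t(X,C)$.*

*(b) If $O$ consists of the $t$ points $x$ with largest $\mathrm{dist}(\tilde x,C)$, then $\phi(X\setminus O,C)\le(1+O(\epsilon))\,\mathrm{cost}_t(X,C)$.*

*The extra time at site $i$ is $O(d|A_i|\log^2n)$ plus the time to write its message.*

For a large constant $c_1$, put
$$N=\lceil c_1\epsilon^{-4}(k+t)L^2\rceil,\qquad q=\big\lceil c_1\big(L+NL/(s\epsilon^2)\big)\big\rceil.$$

**The additional messages.** Each site lists its points in order of the index of $\sigma(x)$, and then of $\lceil\|x-\sigma(x)\|\rceil_2$. The coordinator refers to a point by its site and its position in this list. The site sends three things.

1. It sends the number of its points for each pair $(\sigma(x),\lceil\|x-\sigma(x)\|\rceil_2)$.
2. It sends $\Pi'a_1,\dots,\Pi'a_K$ for a fresh fingerprint map $\Pi'$.
3. For $0\le\ell\le\log_2n$, let $U_\ell$ contain each position independently with probability $\rho_\ell=\min\{1,L2^{-\ell}\}$. The site hashes $U_\ell\cap A_i$ uniformly into $q$ buckets, gives each point a random sign, and sends the signed sum in each bucket. It repeats the hashing and the signs independently $\Theta(L)$ times.

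The first two items take $O(s(k+\tau)L)$ words and the third takes $O(sqL^2)$ units. This gives the communication and time bounds of Theorem 2.

**Lemma 8.** *W.h.p. the coordinator can compute, for every $\ell$ and every $x\in U_\ell$, a grid point $x^{(\ell)}$ with $\|x-x^{(\ell)}\|^z=O(\rho_\ell u/q)$.*

*Proof.* Let $x\in A_i$. By Theorem 1 and Lemma 3, after removing $3L$ exceptional points, the values $\|y-\hat y\|^z$ over $U_\ell\cap A_i$ sum to at most some $W=O(\rho_\ell u)$.

Consider one repetition. From the bucket of $x$, subtract the signed sum of $\hat y$ over its other members, and multiply by the sign of $x$. The result is $x+\sum\pm(y-\hat y)$. With probability at least $0.95$, no exceptional point occurs in this sum. The norm of the remaining terms has $z$-th moment at most $W/q$. This follows from the triangle inequality for $z=1$, and from the independence of the signs for $z=2$. So with probability at least $0.9$, the error is at most $\delta=(20W/q)^{1/z}$.

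W.h.p. more than half of the repetitions have error at most $\delta$. Take a smallest ball that is centered at an estimate and contains more than half of the estimates. Its radius is at most $2\delta$, and it contains an estimate of error at most $\delta$. Its center is thus within $3\delta$ of $x$, and we round it to the grid. ∎

**The sample.** The coordinator applies Lemma 4 to $\hat X$ with parameter $t+L$. This assigns to each $x$ one of $O(k+t+L)$ *anchors* $b(x)$, with $\sum_x\|\hat x-b(x)\|^z=O(\mathsf{OPT})$. It then computes
$$R_x=\Big\lceil\,\lceil\|x-\sigma(x)\|\rceil_2+2\|\Pi'\sigma(x)-\Pi'\hat x\|+\|\hat x-b(x)\|\,\Big\rceil_2,\qquad\Phi=\sum_xR_x^z.$$
Nonzero distances on the grid are at least $1$. So (1), (2) and Theorem 1 give w.h.p.
$$\|x-b(x)\|\le R_x\le n^{O(1)},\qquad\Phi=O(\mathsf{OPT}).$$
If $\Phi=0$, take $\tilde x=b(x)=x$. Otherwise $\Phi\ge1$.

A *ring* consists of all points with a given anchor and a given value $R_x=R$. Its diameter is at most $2R$. There are $H=O((k+t+L)L)\le N$ rings. A ring is *narrow* if $R^z\le\Phi/N$.

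Split each ring into as few *blocks* as possible of size at most $\max\{1,\lfloor\Phi/(NR^z)\rfloor\}$. A ring with $R=0$ forms one block. There are at most $2N+H\le3N$ blocks. A block $B$ in a narrow ring has $|B|R^z\le\Phi/N$, and all other blocks are singletons.

For a block $B$, put $\ell=\lfloor\log_2|B|\rfloor$. Choose $x_B$ uniformly from $B\cap U_\ell$, or from $B$ if this intersection is empty. The latter happens with probability at most $e^{-L}$. The blocks do not depend on the sets $U_\ell$. Hence, given the blocks, the points $x_B$ are independent and uniform in their blocks.

For $x\in B$, define $\pi(x)=x_B$ and $\tilde x=x_B^{(\ell)}$. Since $|B|\rho_\ell\le2L$, Lemma 8 gives
$$\sum_x\|\pi(x)-\tilde x\|^z=O(NLu/q)=O(\epsilon^2\,\mathsf{OPT}).\tag{5}$$

**Lemma 9.** *W.h.p., for every $C$ as in Theorem 2 and every union $I$ of narrow rings,*
$$\Big|\sum_{x\in I}\mathrm{dist}(\pi(x),C)^z-\phi(I,C)\Big|\le O(\epsilon)\big(\phi(I,C)+\Phi\big).$$

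*Proof.* Fix $C$ and $I$. The first sum equals $\sum_{B\subseteq I}|B|\,\mathrm{dist}(x_B,C)^z$ and has mean $\phi(I,C)$. Let $\delta_B=\min_{x\in B}\mathrm{dist}(x,C)$. The term of $B$ lies in an interval of length $|B|\big((\delta_B+2R)^z-\delta_B^z\big)$. For both values of $z$, the square of this length is at most
$$32\,(\Phi/N)\,|B|\,(\delta_B^z+R^z).$$
These squares sum to at most $32(\phi(I,C)+\Phi)^2/N$. By Hoeffding's inequality, the deviation exceeds $\epsilon(\phi(I,C)+\Phi)$ with probability at most $2e^{-\epsilon^2N/16}$.

Take $g$ from Lemma 2. The image $g([0,\Delta]^d)$ lies in a ball of radius $2\Delta\sqrt d$. Partition it into $\exp(O(\epsilon^{-2}L^2))$ cells of diameter at most $\epsilon/n$, and choose one preimage in $[0,\Delta]^d$ for each cell. There are at most $2^H\exp(O(k\epsilon^{-2}L^2))$ pairs $(I,C')$ in which $C'$ consists of at most $k$ chosen points. For large $c_1$, the deviation bound holds for all these pairs w.h.p.

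Given any $C$, replace each center by the chosen point of its cell to obtain $C'$. For $x\in X$, each of $\mathrm{dist}(x,C)$ and $\mathrm{dist}(x,C')$ is at most $1+\epsilon$ times the other, plus $\epsilon/n$. Their $z$-th powers thus agree up to a factor $1+O(\epsilon)$ and an additive $2\epsilon/n$. This applies to both sums in the lemma, since $\pi(x)\in X$. The additive errors total $O(\epsilon)=O(\epsilon\Phi)$. ∎

*Proof of Theorem 2.* For (a), write
$$\mathrm{cost}_t(X,C)=\min\Big\{\sum_x\theta_x\,\mathrm{dist}(x,C)^z:\ \theta\in[0,1]^X,\ \sum_x(1-\theta_x)\le t\Big\}.$$
Call $\theta$ *flat* if it is constant on each narrow ring. Averaging a feasible $\theta$ within each narrow ring makes it flat. This moves a total weight of at most $t$, over distances of at most $2(\Phi/N)^{1/z}$. By Minkowski's inequality, restricting to flat vectors raises the $z$-th root of the minimum by at most
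$$2(t\Phi/N)^{1/z}\le2\epsilon\Phi^{1/z}.$$
The same holds for the multiset $\pi(X)=(\pi(x))_{x\in X}$, because $\pi$ maps each ring into itself.

On the narrow rings, a flat vector is a convex combination of indicator vectors of unions of rings. Elsewhere, $\pi$ is the identity. By Lemma 9, the flat minima for $X$ and $\pi(X)$ therefore agree up to a factor $1\pm O(\epsilon)$ and an additive $O(\epsilon\Phi)$. Since $\Phi=O(\mathsf{OPT})$ and $\mathsf{OPT}\le\mathrm{cost}_t(X,C)$, we get
$$\mathrm{cost}_t(\pi(X),C)=(1\pm O(\epsilon))\,\mathrm{cost}_t(X,C).$$
By (5) and Minkowski's inequality, passing from $\pi(X)$ to $\tilde X$ changes the $z$-th root of the cost by $O(\epsilon)\mathsf{OPT}^{1/z}$. This proves (a).

For (b), note that $\|x-\pi(x)\|^z\le2^z\Phi/N$ for every $x$. Together with (5), this shows that any set $J$ of at most $t$ points has
$$\Big(\sum_{x\in J}\|x-\tilde x\|^z\Big)^{1/z}=O(\epsilon)\,\mathsf{OPT}^{1/z}.\tag{6}$$
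Let $O'$ consist of the $t$ points that are truly farthest from $C$. Match each $y\in O'\setminus O$ with a distinct $x\in O\setminus O'$. The choice of $O$ gives $\mathrm{dist}(\tilde y,C)\le\mathrm{dist}(\tilde x,C)$, so
$$\mathrm{dist}(y,C)\le\mathrm{dist}(x,C)+\|x-\tilde x\|+\|y-\tilde y\|.$$
By Minkowski's inequality and (6), $\phi(X\setminus O,C)^{1/z}\le\mathrm{cost}_t(X,C)^{1/z}+O(\epsilon)\mathsf{OPT}^{1/z}$. This proves (b). ∎

## 4 Distributed Clustering with Outliers

The coordinator finishes by running a centralized algorithm on its summary, treating weights as multiplicities. As in [CAZ18], discarding part of the summary means discarding the input points that it stands for. These points are named by their sites and their positions in the sites' lists, which are ordered by representative.

**Theorem 3.** *Suppose the coordinator uses a $\gamma$-approximation algorithm for $(k,t)$-median or $(k,t)$-means. For a random partition, there are one-round algorithms that output at most $k$ centers $C\subseteq\mathbb R^d$ and at most $t$ outliers $O\subseteq X$, and that satisfy the following with probability at least $1-1/n$.*

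1. *The basic algorithm has $\phi(X\setminus O,C)\le O(\gamma)\cdot\mathsf{OPT}$. It sends $O(t+(s+k\log s)\log n)$ units and $O(sk\log n)$ words. Site $i$ runs in time $O(\max\{k,\log n\}\cdot d|A_i|)$.*
2. *For any $\epsilon\in(0,1)$, the augmented algorithm has $\phi(X\setminus O,C)\le(1+\epsilon)\gamma\cdot\mathsf{OPT}$. It sends $O(s\log^3n+\epsilon^{-6}(k+t)\log^5n)$ units and $O(sk\log n)$ words. Site $i$ runs in time $O((k+\log^2n)\,d|A_i|)$ plus the time to write its message.*

*In both cases the coordinator uses polynomial time and one call to the centralized algorithm.*

*Proof.* For the first part, run the centralized algorithm on $\hat X$. Its optimum is at most $2\,\mathsf{OPT}+2\,\mathrm{loss}(Q)$. Moving the retained points back to their original positions gives
$$\phi(X\setminus O,C)\le2\,\mathrm{loss}(Q)+2\gamma\big(2\,\mathsf{OPT}+2\,\mathrm{loss}(Q)\big).$$
This is $O(\gamma)\cdot\mathsf{OPT}$ by Theorem 1.

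For the second part, run the centralized algorithm on $\tilde X$. Project its centers onto $[0,\Delta]^d$, which increases no distance to a grid point, and choose $O$ as in Theorem 2(b). Let $C^*\subseteq[0,\Delta]^d$ be optimal for $X$. Then
$$\phi(X\setminus O,C)\le(1+O(\epsilon))\,\mathrm{cost}_t(\tilde X,C)\le(1+O(\epsilon))\,\gamma\,\mathrm{cost}_t(\tilde X,C^*)\le(1+O(\epsilon))\,\gamma\,\mathsf{OPT}.$$
It remains to rescale $\epsilon$ by a constant. If the rescaled value is below $1/n$, the sites can afford to send all their points. ∎

The shared strings can be removed by Newman's argument [N91]. There are $2^{n^{O(1)}}$ inputs. By Hoeffding's inequality and a union bound, the string of one site can be drawn from a fixed list of $n^{O(1)}$ strings while raising the failure probability on every input by at most $n^{-3}$. We do this for each site in turn. Each site then picks its string privately and announces it with one extra word. The resulting algorithm is non-uniform, since the lists are not explicit.

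## 5 A Lower Bound

We now show that all four terms of $sk+(s+k+t)d$ are needed. Let $\beta=\log_2|\Lambda|=d\log_2(\Delta+1)$. Messages are self-delimiting, so the entropy of a message is at most its expected length.

**Theorem 4.** *Let $s\ge2$, $k\ge1$, $t\ge0$, $n\ge k(s+2)+t$ and $\beta\ge2\log_2n+10$. Consider a one-round algorithm, possibly with public coins, that on every randomly partitioned input of at most $n$ points outputs centers achieving a finite approximation ratio with probability at least $0.9$. On some input, its expected communication is $\Omega(sk+(s+k+t)\beta)$ bits.*

Let $\Gamma$ be the maximum expected communication over all inputs. Write $R$ for all the coins, $M_a$ for the message of site $a$, and $M=(M_1,\dots,M_s)$.

Call an input *rigid* if exactly $k$ locations occur at least twice and exactly $t$ occur once. Its optimum is zero. Any $k$ centers leave at least $t$ locations uncovered, so the only solution of cost zero uses the $k$ repeated locations. The algorithm must find them.

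Below we choose some locations uniformly from $\Lambda$. They collide with each other or with the fixed locations with probability at most $n^2/2^\beta<0.01$.

**Lemma 10.** $\Gamma=\Omega(k\beta)$.

*Proof.* Take $t$ fixed distinct points, and two copies of each of $k$ independent uniform points. With probability at least $0.89$, the output determines the $k$ random points up to order. The order takes at most $k\log_2n\le k\beta/2$ bits to describe. Fano's inequality gives $\Gamma+k\beta/2\ge0.89k\beta-1$. ∎

**Lemma 11.** $\Gamma=\Omega((s+t)\beta)$.

*Proof.* Let $h\in\{0,t\}$. Let $F$ consist of $k-1$ fixed locations taken twice and $t-h$ others taken once. Add $h$ independent uniform points, and two copies of a further uniform point $Y$. Let $W$ be the assignment of all these points to sites.

With probability at least $1/2$, the copies of $Y$ go to different sites. Conditioned on this event, the output determines $Y$ with probability at least $0.78$. So Fano's inequality gives $I(Y;M\mid W,R)\ge\beta/2$ under this conditioning.

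Fix such a value of $W$. Given $Y$ and $R$, the messages are independent. Hence $I(Y;M\mid R)\le\sum_aI(Y;M_a\mid R)$, and only the two sites holding $Y$ contribute. Suppose one of them holds $j$ random points, counting $Y$. These points are independent, and the site sees only their multiset. By symmetry, $I(Y;M_a\mid R)\le H(M_a\mid R)/j$.

Let $\ell_a(j)$ be the expected message length of site $a$ when it holds its random share of $F$ and $j$ independent uniform points. Averaging over $W$ gives
$$\frac\beta4\le\frac2s\sum_a\mathbf E\,\frac{\ell_a(J+1)}{J+1},\qquad J\sim\mathrm{Bin}(h,1/s).\tag{7}$$

Take $h=t$, and let $J'\sim\mathrm{Bin}(t+1,1/s)$. Then $\Pr[J=j]/(j+1)=\frac s{t+1}\Pr[J'=j+1]$. Moreover, $\sum_a\mathbf E\,\ell_a(J')\le\Gamma$, since this is the expected communication on $F$ together with $t+1$ uniform points. Thus (7) gives $\Gamma\ge(t+1)\beta/8$.

Take $h=0$. Now (7) gives $\sum_a\ell_a(1)\ge s\beta/8$. On the input consisting of $F$ and $s$ uniform points, each site gets exactly one uniform point with probability $(1-1/s)^{s-1}\ge1/e$. Hence $\Gamma\ge s\beta/(8e)$. ∎

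**Lemma 12.** $\Gamma=\Omega(sk)$.

*Proof.* Fix distinct locations $y_{j,0},y_{j,1}$ for $1\le j\le k$, and include $t$ other locations once each. Draw $b\in\{0,1\}^k$ uniformly. For each $j$, create two *permanent* copies and $s$ *optional* copies of $y_{j,b_j}$. Each optional copy is included according to a fair coin. Let $\xi_j$ be the vector of these $s$ coins, and let $W$ assign all copies, included or not, to sites.

Let $\Theta_j$ consist of $R$ and the parts of $b$ and $W$ that do not concern index $j$. Given $\Theta_j$, let $\mu^\emptyset$, $\mu^0$ and $\mu^1$ be the laws of $M_a$ when the points of index $j$ at site $a$ are, respectively, none, one copy of $y_{j,0}$, and one copy of $y_{j,1}$. With TV denoting total variation distance, put
$$\delta_{a,j}=\mathrm{TV}(\mu^\emptyset,\mu^0)+\mathrm{TV}(\mu^\emptyset,\mu^1).$$

The vectors $\xi_j$ are independent given $(b,W,R)$, so
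$$\sum_{a,j}I(\xi_j;M_a\mid b,W,R)\le\Gamma.$$
Site $a$ is assigned exactly one optional copy and no permanent copy of index $j$ with probability $(1-1/s)^{s+1}\ge1/8$, independently of $b_j$ and $\Theta_j$. In that case a fair coin selects between $\mu^\emptyset$ and $\mu^{b_j}$. By Pinsker's inequality, the information is then at least $\frac12\mathrm{TV}(\mu^\emptyset,\mu^{b_j})^2$. Its average over $b_j$ is at least $\delta_{a,j}^2/8$. Therefore
$$\sum_{a,j}\mathbf E\,\delta_{a,j}^2\le64\Gamma.\tag{8}$$

Now choose $j$ uniformly and omit all optional copies of index $j$. The input is still rigid, so the output reveals $b_j$ with probability at least $0.9$.

Given $(j,b,W,R)$, the messages are independent. With probability at least $1/2$, the two permanent copies of index $j$ lie at different sites $a$ and $a'$. Changing $b_j$ then changes the law of $M$ by at most $\delta_{a,j}+\delta_{a',j}$ in total variation. Each of $a$ and $a'$ is uniform and independent of $\Theta_j$. So by (8) and the Cauchy–Schwarz inequality, any guess of $b_j$ errs with probability at least
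$$\frac14-\frac1{sk}\sum_{a,j}\mathbf E\,\delta_{a,j}\ge\frac14-8\sqrt{\frac\Gamma{sk}}.$$
This must be at most $0.1$, which gives $\Gamma=\Omega(sk)$. ∎

Theorem 4 follows from Lemmas 10, 11 and 12.

We close by noting that the saving in Theorem 3 requires a random partition. An adversary may place the whole input of Lemma 10 at any one site, so every site sends $\Omega(k\beta)$ bits in expectation on such a share. If $n\ge s(2k+t)$, the adversary can give such a share to all sites at once, which forces $\Omega(sk\beta)$ bits.
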